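\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\fp}{\mathsf{p}}
\newcommand{\fq}{\mathsf{q}}
\newcommand{\rhoq}{\rho_{\mathrm{quad}}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{How Many Newton Agents Are Needed?\\ Sharp Worst-Case Limits of Distributed Hybrid Optimization}
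\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider agents whose smooth strongly convex objectives are coupled through a subspace $V$, as in consensus and multi-commodity network flow. Hybrid methods such as DISH let some agents take Newton-type updates while the others use gradients. We determine how many Newton agents can be of use. The benchmark is the optimal linear rate per round of linear-span methods when all agents have unlimited local computation, in the worst case over all dimensions and with no limit on the number of vectors sent. On every fixed network, and for all local convexity and smoothness constants, the optimal rate is exactly the same when at most $\dim V$ suitably chosen agents solve local subproblems and each remaining agent evaluates three gradients per round. For quadratics, one gradient per round is enough. Thus one Newton agent suffices for consensus, and the edges of some spanning tree need only gradients in network flow. We construct examples showing that neither $\dim V$ nor three can be lowered in general. We also give an explicit number of local gradient steps, independent of the communication network, that replaces an agent's exact solve.
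\end{abstract}

\section{Introduction}
We consider distributed optimization problems in which each agent has a private objective and the agents' variables are tied by linear constraints. Consensus and network flow are the main examples. The agents compute locally and exchange vectors over a network, and the cost of a method is its number of rounds.

Agents often differ in computing power. Niu and Wei \cite{dish} proposed DISH, a primal-dual method for both problems in which each agent chooses between gradient-type and Newton-type updates. They proved linear convergence for every mixture. In their experiments, convergence tends to improve as more agents take Newton-type updates. Their rate bound does not improve with the number of such agents, and it leaves open what a better hybrid method could gain. This suggests a question.

\medskip
\emph{How many agents must be upgraded before a system is as fast as if every agent had unlimited computing power?}
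\medskip

We answer this question for worst-case linear rates. The setting is smooth strongly convex objectives in arbitrary dimension, a fixed network, and linear-span methods, which may transmit any number of vectors but no Hessian matrices. Let $V$ be the subspace that describes the coupling. We prove that at most $\dim V$ Newton agents are needed, provided that the other agents evaluate three gradients per round. For quadratic objectives they need one gradient, as in DISH. The two optimal rates are equal, so no constant factor is lost in the exponent. For consensus, $\dim V=1$. Once the right agent has been upgraded, further upgrades do not change the optimal worst-case rate.

Both numbers are sharp. For every $V$ and every network, there are local constants for which $\dim V$ agents are each indispensable. There is also a consensus problem for which one Newton agent and two gradients per round at the other agents are not enough.

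The difficulty is that the optimal rate depends on the whole network and on all local constants. We compare the two systems without computing it. A duality argument shows that the optimum is approached by methods of one form, in which each agent applies a reflection with a fixed parameter and the network applies a linear filter. A sign condition then forces all but $\dim V$ of the parameters into a certain interval. On that interval, a new three-step gradient routine can replace the exact reflection.

\subsection{Related Works}

\noindent{\bf Hybrid Methods.} Mixed gradient and Newton updates are analyzed in \cite{fedhybrid,dish,li}. These papers bound the rates of particular algorithms. Our results concern the best rate available to a given mixture of agents.

\medskip
\noindent{\bf Lower Bounds.} The closest earlier result is due to Arjevani and Shamir \cite{as}, and our model is adapted from theirs. For identical local constants and all-to-all communication, they show that unlimited local computation does not improve on the order $\sqrt\kappa\log(1/\epsilon)$ of accelerated gradient descent, where $\kappa$ is the condition number. Later work treats graphs with a given spectral gap \cite{scaman,ksr}, nonuniform regularity \cite{yk}, and affine constraints \cite{ynrg}. These bounds hold up to constant factors on specially chosen graphs. Our comparison is exact and covers every network, coupling and list of local constants. This includes systems in which Newton agents give an unbounded speedup.

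\medskip
\noindent{\bf Local Steps and Exact Rates.} Gradient sliding \cite{lo,sliding} and local training \cite{proxskip} use inner gradient steps to obtain a desired order of outer complexity. Theorem~\ref{thm:explicit} has the square-root dependence familiar from sliding, and it preserves the optimal rate itself. For a single function, the optimal first-order rate is $1-1/\sqrt\kappa$ \cite{tmm,dt}; see \cite{upadhyaya} for composite problems. Tight rates of Peaceman--Rachford splitting are given in \cite{gb,br}. To our knowledge, no earlier result identifies the sets of agents that can need exact solves, or the least number of gradient steps that suffices for the others.

\medskip
\noindent{\bf Techniques.} We borrow the wave variables of passivity theory, which are used for distributed optimization with delays in \cite{hatanaka}. Inequality \eqref{eq:bregman} underlies the off-by-one constraint of \cite{lrp}, and our routine for quadratics is a form of the heavy-ball recursion \cite{polyak}. The separation argument is in the spirit of the lossless S-procedure of Megretski and Treil \cite{mt}. The hard instances build on the chains of Nesterov \cite{nesterov}, Arjevani and Shamir \cite{as}, and Drori and Taylor \cite{dt}.

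\subsection{Contributions}
We prove the following results in the model of Section~\ref{sec:model}.
\begin{enumerate}
\item At most $\dim V$ Newton agents, with three gradients per round elsewhere, give the optimal rate of the all-Newton system. One gradient suffices for quadratics (Theorem~\ref{thm:main}).
\item Explicit gradient budgets, which do not depend on the communication network, give the same rate (Theorem~\ref{thm:explicit}).
\item Every set of Newton agents allowed by Theorem~\ref{thm:main} is necessary for some local constants (Theorem~\ref{thm:set}), and three gradients cannot be reduced to two (Theorem~\ref{thm:two}).
\end{enumerate}

\subsection{Notation and Outline}
Let $\cN=\{1,\dots,n\}$ and let $\cH$ be a real Hilbert space, such as $\RR^d$. Real $n\times n$ matrices act on $\cH^n$ blockwise. For $\xi\in\RR^n$ and $z\in\cH^n$, we write $\xi\cdot z=\sum_i\xi_iz_i$. For a symmetric matrix $A$, we write $A[\xi,\xi']=\xi^\top A\xi'$ and $A[\xi]=A[\xi,\xi]$. The letter $C$ denotes constants that do not depend on $\cH$, the objectives or the round.

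Section~\ref{sec:model} defines the model and Section~\ref{sec:method} describes the method. Section~\ref{sec:analysis} shows that it approaches the optimal rate, and Section~\ref{sec:lower} gives the matching examples. The remaining proofs are in the appendix.

\section{Hybrid Methods and Their Optimal Rates}\label{sec:model}

\subsection{Problem Formulation}
Given a subspace $V\subseteq\RR^n$, the agents solve
\begin{equation}\label{eq:problem}
\min_{x\in\cH^n}\ \sum_{i\in\cN}f_i(x_i)\qquad\text{s.t. } x\in V\otimes\cH .
\end{equation}

\begin{assumption}\label{ass:f}
Each $f_i:\cH\to\RR$ is $m_i$-strongly convex and has an $\ell_i$-Lipschitz gradient, where $0<m_i<\ell_i$. We put $r_i=\ell_i-m_i$.
\end{assumption}

We do not require twice differentiability. The solution $x^\star$ is the unique feasible point whose gradients $g_i^\star=\nabla f_i(x_i^\star)$ satisfy $g^\star\in V^\perp\otimes\cH$. We encode both in $z^\star=x^\star+g^\star$.

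A set $T\subseteq\cN$ is \emph{independent} if no nonzero vector of $V^\perp$ is supported in $T$. Equivalently, the coordinate projection $V\to\RR^T$ is onto. The maximal independent sets have exactly $\dim V$ elements.

\begin{example}[Consensus]
Here $V$ is spanned by the all-ones vector. The independent sets are those with at most one element.
\end{example}

\begin{example}[Network Flow]
The agents are the edges of a connected graph. After a feasible flow is subtracted, $V$ is the kernel of the incidence matrix. A set of edges is independent if and only if its complement contains a spanning tree. Flows are vectors here, with one entry per commodity, whereas \cite{dish} treats scalar flows.
\end{example}

\subsection{Computation and Communication}
Rounds are numbered $t=0,1,\dots$, and each agent starts with only the zero vector.

\begin{assumption}\label{ass:tau}
The vectors that agent $j$ holds at the end of round $t$ are available to agent $i$ at the start of round $t+\tau_{ij}$. The delays are positive integers with $\tau_{ii}=1$ and $\tau_{ik}\le\tau_{ij}+\tau_{jk}$. We put $\bar\tau=\max_{i,j}\tau_{ij}$.
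\end{assumption}

One exchange between neighbors per round on a connected graph gives $\tau_{ij}=\max\{1,\dist(i,j)\}$. Strongly connected directed graphs and slow links are also covered.

In a \emph{hybrid method}, each agent may form linear combinations of the vectors it holds. Its other operations depend on its \emph{budget} $J_i\in\{1,2,\dots\}\cup\{\infty\}$.
\begin{itemize}
\item A \emph{gradient agent} has $J_i<\infty$. In each round it evaluates $\nabla f_i$ at most $J_i$ times, at vectors it holds.
\item A \emph{Newton agent} has $J_i=\infty$. In each round it performs finitely many of the following operations on vectors $v,v'$ that it holds, with any $\mu\notin[-\ell_i,-m_i]$. It may evaluate $\nabla f_i(v)$, compute $(\nabla^2f_i(v)+\mu I)^{\pm1}v'$ where the Hessian exists, or solve $\nabla f_i(x)+\mu x=v$ for $x$.
\end{itemize}
For a quadratic objective, the last operation is a single Newton step. DISH for consensus, started at zero with its gradient-type and Newton-type scalings, is a hybrid method with budgets in $\{1,\infty\}$.

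Our lower bounds allow the scalars of a method to depend on the entire instance. Our upper bounds use scalars that depend only on $V$, $\tau$, $m$, $\ell$ and the target rate.

At the end of round $t$, agent $i$ outputs a vector $x_i^t$ that it holds. Fix $V,\tau,m,\ell$. A method \emph{has rate} $\rho$ if
\[
\|x^t-x^\star\|\le C\rho^t\|z^\star\|
\]
for all $t$, all $\cH$, and all objectives satisfying Assumption~\ref{ass:f}. Let $\rho(J)$ be the infimum of the rates of methods with budgets $J=(J_1,\dots,J_n)$. Define $\rhoq(J)$ in the same way for quadratic objectives. Our benchmark is
\[
\rho^\star=\rhoq(\infty,\dots,\infty),\qquad\text{so that}\qquad \rho^\star\le\rhoq(J)\le\rho(J)\quad\text{for every }J .
\]
A projected gradient step every $\bar\tau$ rounds shows that $\rho^\star<1$.

\begin{remark}
Our hard instances are infinite-dimensional so that one instance serves for all $t$. If the scalars of a method depend only on inner products of computed vectors, finite dimension suffices for each $t$. Indeed, restricting the objectives to the span of the $x_i^\star$, the $g_i^\star$ and the vectors computed up to round $t$ changes neither the run nor the solution.
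\end{remark}

\section{The Wave Method}\label{sec:method}
The method combines a local routine at each agent with a linear filter on the network. Throughout this section, $\rho\in(0,1)$ is a target rate.

\subsection{Local Routines}
We fix an agent and drop its index. Define
\[
p(v)=\nabla f(v)-mv,\qquad q(v)=\ell v-\nabla f(v),\qquad\text{so that}\qquad p(v)+q(v)=rv .
\]
For $\theta>0$, the map $\theta p(v)+q(v)\mapsto\theta p(v)-q(v)$ is nonexpansive. We call it the exact reflection. Evaluating it requires a local solve unless $\theta=1$. The network needs only the following weaker property.

\begin{definition}\label{def:routine}
A \emph{$(\theta,\rho)$-routine} receives $u^t$ and returns $w^t$ in round $t$, and it may keep a state. For every input sequence and every reference point $v^\star\in\cH$, there must be numbers $E^t\ge0$ with $E^0\le C\|v^\star\|^2$ and
\begin{equation}\label{eq:routine}
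\|w^t-w^\star\|^2+E^{t+1}\le\|u^t-u^\star\|^2+\rho^2E^t,
\end{equation}
where $u^\star=\theta p(v^\star)+q(v^\star)$ and $w^\star=\theta p(v^\star)-q(v^\star)$.
\end{definition}

Algorithm~\ref{alg:rot} is such a routine with $S$ gradient evaluations per round. Its parameters are angles $0=\phi_0<\dots<\phi_S=\pi/2$ and numbers $\nu_0,\dots,\nu_S$ that satisfy
\begin{equation}\label{eq:angles}
\nu_j=\nu_0+\theta\sin^2\phi_j=\sin^2(\phi_j-\phi_{j-1})\quad(1\le j\le S),\qquad 0\le\nu_0\le\rho^2\nu_S .
\end{equation}
The pair $(X_j,Y_j)$ estimates $(\cos\phi_j\,u^\star,\sin\phi_j\,w^\star)$. Each gradient evaluation advances the angle, until an estimate of $u^\star$ has become an estimate of $w^\star$.

\begin{algorithm}[ht]
\caption{One Round of the Rotation Routine}\label{alg:rot}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $u$, and the last query point $v_0$ of the previous round with its gradient.
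\STATE $X_0=u$ and $Y_0=0$.
\FOR{$j=1,\dots,S$}
\STATE $U_j=\sin\phi_j\,X_{j-1}+\cos\phi_j\,Y_{j-1}$ and $R_j=\cos\phi_j\,X_{j-1}-\sin\phi_j\,Y_{j-1}$.
\STATE $v_j=\big(\sqrt{\nu_j}\,U_j+\nu_{j-1}\,p(v_{j-1})\big)/(r\nu_j)$.
\STATE Evaluate $\nabla f(v_j)$ and set $W_j=U_j-2\sqrt{\nu_j}\,q(v_j)$.
\STATE $X_j=\sin\phi_{j-1}\,W_j+\cos\phi_{j-1}\,R_j$ and $Y_j=\cos\phi_{j-1}\,W_j-\sin\phi_{j-1}\,R_j$.
\ENDFOR
\STATE \textbf{Output:} $w=Y_S$.
\end{algorithmic}
\end{algorithm}

The gradient routines start from the query point $0$. Evaluating $\nabla f(0)$ costs one preliminary round, which does not affect rates.

\begin{proposition}\label{prop:routine}
Let $\theta>0$ and $a=(1-\theta)/(1+\theta)$. There is a $(\theta,\rho)$-routine whose cost per round is at most
\begin{enumerate}
\item[(a)] one operation of a Newton agent, for every $\theta$;
\item[(b)] one gradient, if $|a|\le\rho$ and $f$ is quadratic;
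\item[(c)] three gradients, if $|a|\le\rho$;
\item[(d)] $14/\sqrt s$ gradients, if $s\in(0,1]$ and $a^2\le\rho(1+s\rho)/(s+\rho)$.
\end{enumerate}
\end{proposition}

The number three is visible in the limit $a=\rho\to1$. There $\theta\to0$, and \eqref{eq:angles} permits $\nu_j\to1/4$ but no larger value. Each evaluation then turns the angle by $\pi/6$.

\subsection{The Network Filter}
For $\zeta\in\RR^n$, write $\zeta=x+g$ with $x\in V$ and $g\in V^\perp$. Define $\fp_i,\fq_i\in\RR^n$ by
\[
\fp_i\cdot\zeta=g_i-m_ix_i,\qquad \fq_i\cdot\zeta=\ell_ix_i-g_i .
\]
Thus $\fp_i\cdot z^\star$ and $\fq_i\cdot z^\star$ are the values of agent $i$'s maps $p$ and $q$ at $x_i^\star$. Given $c_i,\theta_i>0$, put
\[
\alpha_i=c_i(\theta_i\fp_i+\fq_i),\qquad\beta_i=c_i(\theta_i\fp_i-\fq_i).
\]
A \emph{filter} is a finite list of real $n\times n$ matrices $K_1,\dots,K_L$ such that
\begin{equation}\label{eq:filter}
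(K_k)_{ij}=0\ \text{ for }k<\tau_{ij},\qquad \sum_{k,j}(K_k)_{ij}\beta_j=\alpha_i\ \text{ for all }i .
\end{equation}
It is \emph{$\rho$-contractive} if there is $\gamma<1$ such that, for every $\cH$ and every finitely supported sequence $(v^t)_{t\in\ZZ}$ in $\cH^n$,
\begin{equation}\label{eq:contract}
\sum_t\Big\|\sum_k\rho^{-k}K_kv^{t-k}\Big\|^2\le\gamma\sum_t\|v^t\|^2 .
\end{equation}
Algorithm~\ref{alg:wave} assumes that $\beta_1,\dots,\beta_n$ form a basis of $\RR^n$.

\begin{algorithm}[ht]
\caption{The Wave Method}\label{alg:wave}
\begin{algorithmic}[1]
\STATE \textbf{Input:} parameters $c_i,\theta_i$ and a filter. Set $w^t=0$ for $t<0$.
\FOR{$t=0,1,\dots$ and each agent $i$ in parallel}
\STATE Form $u_i^t=\sum_{k,j}(K_k)_{ij}w_j^{t-k}$.
\STATE Pass $u_i^t/c_i$ to a $(\theta_i,\rho)$-routine for $f_i$. Let $w_i^t$ be $c_i$ times its output, and transmit $w_i^t$.
\STATE Determine $\hat z\in\cH^n$ from $\beta_j\cdot\hat z=w_j^{t-\bar\tau}$ for $j\in\cN$. Output block $i$ of its projection onto $V\otimes\cH$.
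\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:converge}
If the $\beta_i$ form a basis and the filter is $\rho$-contractive, then Algorithm~\ref{alg:wave} has rate $\rho$. If routine (b) is used, this holds for quadratic objectives.
\end{proposition}

\section{Optimality Analysis}\label{sec:analysis}

\subsection{Preliminaries}
The following objects describe knowledge of the solution that improves geometrically and respects the delays. They do not involve the objectives.

\begin{definition}
Let $\rho\in(0,1)$. A \emph{$\rho$-pattern} is a list $(A_i,B_i)_{i\in\cN}$ of positive semidefinite $n\times n$ matrices with the following property. There are a Hilbert space $\cH$, a point $z\in\cH^n$, and closed subspaces $\cA_i^t,\cB_i^t$ of $\cH$ such that, for all $i,j\in\cN$, $t\ge0$ and $\xi\in\RR^n$,
\begin{gather}
\cA_i^t\subseteq\cB_i^t,\qquad\cB_j^t\subseteq\cA_i^{t+\tau_{ij}},\label{eq:nest}\\
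\dist(\xi\cdot z,\cA_i^t)^2=\rho^{2t}A_i[\xi],\qquad\dist(\xi\cdot z,\cB_i^t)^2=\rho^{2t}B_i[\xi].\label{eq:dist}
\end{gather}
\end{definition}

The spaces $\cA_i^t$ and $\cB_i^t$ stand for what agent $i$ knows before and after its computation in round $t$. The inclusions give
\begin{equation}\label{eq:order}
A_j\succeq B_j\succeq\rho^{2\bar\tau}A_i\qquad\text{for all }i,j .
\end{equation}
In particular, all matrices of a pattern have the same kernel.

\begin{lemma}\label{lem:cone}
The $\rho$-patterns form a closed convex cone. For each $\zeta\in\RR^n$, the list with $A_i=\zeta\zeta^\top$ and $B_i=\rho^2\zeta\zeta^\top$ for all $i$ is a $\rho$-pattern.
\end{lemma}

\subsection{An Independent Set of Newton Agents Suffices}

\begin{theorem}\label{thm:main}
For all $V,\tau,m,\ell$ as in Assumptions~\ref{ass:f} and~\ref{ass:tau}, there is an independent set $T$, and hence $|T|\le\dim V$, with the following properties.
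\begin{enumerate}
\item[(a)] If $J_i=\infty$ for $i\in T$ and $J_i=3$ otherwise, then $\rho(J)=\rho^\star$.
\item[(b)] If $J_i=\infty$ for $i\in T$ and $J_i=1$ otherwise, then $\rhoq(J)=\rho^\star$.
\end{enumerate}
\end{theorem}

\begin{proof}
The argument has four steps. The three propositions stated along the way are proved in Appendix~\ref{app:analysis}.

\medskip
{\it Step 1: From Patterns to Hard Instances.} If a pattern is compatible with every exact reflection, then some quadratic instance confines all Newton agents to it.

\begin{proposition}\label{prop:hard}
Suppose that a nonzero $\rho$-pattern satisfies $A_i[\theta\fp_i+\fq_i]\ge B_i[\theta\fp_i-\fq_i]$ for all $i\in\cN$ and $\theta>0$. Then $\rho^\star\ge\rho$.
\end{proposition}

{\it Step 2: Choosing the Local Parameters.} Fix $\rho\in(\rho^\star,1)$. Every nonzero pattern violates one of these inequalities. Convexity gives a single combination that all of them violate.

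\begin{proposition}\label{prop:separate}
If $\rho\in(\rho^\star,1)$, there are $c_i,\theta_i>0$ such that every nonzero $\rho$-pattern satisfies
\begin{equation}\label{eq:separate}
\sum_iA_i[\alpha_i]<\sum_iB_i[\beta_i].
\end{equation}
\end{proposition}

For the special patterns of Lemma~\ref{lem:cone}, this reads
\begin{equation}\label{eq:test}
\sum_i\big[(\alpha_i\cdot\zeta)^2-\rho^2(\beta_i\cdot\zeta)^2\big]<0\qquad\text{for all }\zeta\in\RR^n\setminus\{0\}.
\end{equation}
In particular, the $\beta_i$ form a basis.

\medskip
{\it Step 3: Constructing the Filter.} A second use of duality turns \eqref{eq:separate} into a communication scheme.

\begin{proposition}\label{prop:filter}
If \eqref{eq:separate} holds for every nonzero $\rho$-pattern, then a $\rho$-contractive filter exists.
\end{proposition}

{\it Step 4: Counting the Newton Agents.} Let $a_i=(1-\theta_i)/(1+\theta_i)$ and $T_\rho=\{i:|a_i|>\rho\}$. For a nonzero $g\in V^\perp$ we have $\fp_i\cdot g=g_i=-\fq_i\cdot g$, so \eqref{eq:test} becomes
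\[
\sum_ic_i^2(1+\theta_i)^2(a_i^2-\rho^2)\,g_i^2<0 .
\]
Hence $g$ is not supported in $T_\rho$, and $T_\rho$ is independent.

Let the agents in $T_\rho$ use routine (a) of Proposition~\ref{prop:routine}. Let the others use routine (c), or routine (b) for quadratics. By Proposition~\ref{prop:converge}, the method has rate $\rho$. Since $\cN$ has finitely many subsets, one set $T$ equals $T_\rho$ along a sequence $\rho\downarrow\rho^\star$. This set satisfies both claims.
\end{proof}

\begin{corollary}\label{cor:sym}
For consensus, Theorem~\ref{thm:main} holds with at most one Newton agent. It holds with none if some group of permutations of $\cN$ preserves $\tau,m,\ell$ and has no orbit of size one. For network flow, it holds with gradient agents on all edges of some spanning tree.
\end{corollary}

For example, consensus on a ring, torus or hypercube with identical local constants needs no Newton agent.

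\begin{remark}
Theorem~\ref{thm:main} compares infima of rates. We do not bound the constant $C$ or the filter length as $\rho\downarrow\rho^\star$, and the proof gives no efficient way to find the parameters. Each agent produces one message per round, but relaying these messages can put up to $n$ vectors on a link. The theorem also does not exclude gains from further Newton agents on particular instances or in a fixed small dimension, as in the experiments of \cite{dish}.
\end{remark}

\subsection{Explicit Gradient Budgets}
The set $T$ above is not explicit. With a larger constant, suitable budgets can be read off from $V$, $m$ and $\ell$. For a positive vector $h\in\RR^n$, let
\[
Z_i(h)=\min\Big\{\sum_{j\ne i}h_jx_j^2:\ x\in V,\ x_i=1\Big\},\qquad s_i=\frac{Z_i(\ell)-Z_i(m)}{\ell_i-m_i}.
\]
If $x_i=0$ for all $x\in V$, put $s_i=\infty$. The ratio $s_i$ compares the range of curvatures that the rest of the system presents to agent $i$ with the agent's own range.

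\begin{theorem}\label{thm:explicit}
Under Assumptions~\ref{ass:f} and~\ref{ass:tau}, let $J_i=\lceil14\max\{1,s_i^{-1/2}\}\rceil$, with $J_i=\infty$ if $s_i=0$. Then $\rho(J)=\rho^\star$.
\end{theorem}

\begin{remark}
For consensus, $s_i=\sum_{j\ne i}r_j/r_i$. An agent's budget therefore exceeds $14$ only if it holds more than half of $\sum_jr_j$. For network flow, $Z_i(h)$ is the effective resistance between the ends of edge $i$ after that edge is deleted, with resistances $h$. If the local constants are identical and the maximum degree is $\Delta$, then $s_i\ge1/\Delta$ by the Cauchy--Schwarz inequality at an end of the edge. In this case $\lceil14\sqrt\Delta\rceil$ gradients per round suffice at every edge, whatever the condition number.
\end{remark}

\section{Matching Lower Bounds}\label{sec:lower}
We first show that every independent set can be forced to consist of Newton agents.

\begin{theorem}\label{thm:set}
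Fix $V$, $\tau$ and an independent set $T$. For $\kappa\ge2$, let $m_i=1$ for all $i$, let $\ell_i=\kappa$ for $i\in T$, and let $\ell_i=2$ otherwise. There are $\rho_0<1$ and $C_0>0$, independent of $\kappa$, such that
\[
\rho^\star\le\rho_0,\qquad\rhoq(J)\ge1-C_0J_i/\sqrt\kappa\quad\text{for all budgets $J$ and all }i\in T .
\]
\end{theorem}

Thus, for large $\kappa$, giving any one agent of $T$ a bounded budget costs a factor of order at least $\sqrt\kappa$ in rounds per digit of accuracy. This is so even if all other agents are Newton agents. A maximal $T$ shows that $\dim V$ cannot be lowered in Theorem~\ref{thm:main}. For consensus with $n\ge2$ and $T=\{i\}$, we have $s_i=(n-1)/(\kappa-1)$. Hence the exponent $1/2$ in Theorem~\ref{thm:explicit} cannot be lowered either.

The last result shows that three is the right number of gradients. Its instance satisfies Assumption~\ref{ass:f}; we do not claim that it is twice differentiable.

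\begin{theorem}\label{thm:two}
Consider consensus with $n=11$, $\tau_{ij}=1$, $m_i=74$ and $\ell_i=657$. If $J_i\le2$ for all agents but at most one, then $\rho(J)\ge1/2>\rho^\star$.
\end{theorem}

\section{Conclusions}
For linear-span methods and worst-case rates over all dimensions, an independent set of Newton agents captures the whole benefit of local computation, provided that the other agents evaluate three gradients per round. Both the family of sets and the number three are sharp. It remains open whether the same holds with one vector per link per round or on time-varying networks, and whether the set can be found efficiently.

\appendix

\section{Proofs in Section~\ref{sec:method}}

\begin{proof}[Proof of Proposition~\ref{prop:routine}]
Put $p^\star=p(v^\star)$, $q^\star=q(v^\star)$, $\tilde p(v)=p(v)-p^\star$ and $\tilde q(v)=q(v)-q^\star$. The function $\varphi=f-m\|\cdot\|^2/2$ is convex with $r$-Lipschitz gradient $p$. Its conjugate $\varphi^*$ is therefore $(1/r)$-strongly convex, and $v\in\partial\varphi^*(p(v))$. It follows that $\psi=r\varphi^*-\|\cdot\|^2/2$ is convex and $q(v)\in\partial\psi(p(v))$. Let
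\[
D(v)=\psi(p(v))-\psi(p^\star)-\inner{q^\star}{\tilde p(v)} .
\]
The subgradient inequalities give, for all $v,v'$,
\begin{equation}\label{eq:bregman}
0\le D(v)\le\inner{\tilde p(v)}{\tilde q(v)},\qquad D(v)-D(v')\le\inner{\tilde p(v)-\tilde p(v')}{\tilde q(v)} .
\end{equation}
Also $\inner{\tilde p(0)}{\tilde q(0)}\le\|\tilde p(0)+\tilde q(0)\|^2/4=r^2\|v^\star\|^2/4$. This bounds $E^0$ in every case below.

\medskip
\noindent\textit{Part (a).} Solve $\theta p(v)+q(v)=u$ and return $w=\theta p(v)-q(v)$. If $\theta=1$, then $v=u/r$ and one gradient suffices. Otherwise the equation is $\nabla f(v)+\mu v=u/(\theta-1)$ with $\mu=-m+r/(\theta-1)\notin[-\ell,-m]$, and $w$ is a linear combination of $u$ and $v$. In both cases
\[
\|u-u^\star\|^2-\|w-w^\star\|^2=4\theta\inner{\tilde p(v)}{\tilde q(v)}\ge0,
\]
so \eqref{eq:routine} holds with $E^t=0$.

\medskip
\noindent\textit{Part (b).} Let $v'$ be the previous query point. Query $v=[(1+a)u+a(p(v')-q(v'))]/r$ and set
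\[
P=\frac{p(v)-ap(v')}{1+a},\qquad Q=\frac{q(v)+aq(v')}{1+a},\qquad w=P-Q .
\]
Then $P+Q=u$. Since $(1-a)/(1+a)=\theta$, we obtain
\[
\|u-u^\star\|^2-\|w-w^\star\|^2=\frac{4}{(1+a)^2}\inner{\tilde p(v)-a\tilde p(v')}{\tilde q(v)+a\tilde q(v')} .
\]
If $H$ is the Hessian of $f$, then $(H-mI)(\ell I-H)$ is self-adjoint. Hence $\inner{\tilde p(v)}{\tilde q(v')}=\inner{\tilde p(v')}{\tilde q(v)}$, and the cross terms cancel. The right side equals $E(v)-a^2E(v')$, where $E(v)=4\inner{\tilde p(v)}{\tilde q(v)}/(1+a)^2\ge0$. As $a^2\le\rho^2$, this proves \eqref{eq:routine}.

\medskip
\noindent\textit{Reduction for (c) and (d).} The case $\theta=1$ was settled in (a). Replacing $f$ by $(m+\ell)\|\cdot\|^2/2-f$ preserves Assumption~\ref{ass:f} and exchanges $p$ and $q$. Moreover, $\theta p\pm q=\pm\theta(\theta^{-1}q\pm p)$, and inverting $\theta$ preserves $|a|$. We may therefore assume that $0<\theta<1$, so that $a>0$.

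\medskip
\noindent\textit{Algorithm~\ref{alg:rot} is a routine under \eqref{eq:angles}.} We first run it with $u=u^\star$ and $v_0=v^\star$, and show by induction that
\[
v_j=v^\star,\qquad X_j=\cos\phi_j\,u^\star,\qquad Y_j=\sin\phi_j\,w^\star .
\]
This holds for $j=0$. If it holds for $j-1$, then $U_j=\theta\sin(\phi_j+\phi_{j-1})p^\star+\sqrt{\nu_j}\,q^\star$. By \eqref{eq:angles},
\[
\sqrt{\nu_j}\,\theta\sin(\phi_j+\phi_{j-1})=\theta(\sin^2\phi_j-\sin^2\phi_{j-1})=\nu_j-\nu_{j-1}.
\]
Hence $v_j=(p^\star+q^\star)/r=v^\star$. It follows that
\begin{align*}
W_j&=\cos\phi_j\sin\phi_{j-1}\,u^\star+\sin\phi_j\cos\phi_{j-1}\,w^\star,\\
R_j&=\cos\phi_j\cos\phi_{j-1}\,u^\star-\sin\phi_j\sin\phi_{j-1}\,w^\star,
\end{align*}
which gives the stated $X_j$ and $Y_j$.

For a general run, let a tilde denote the difference from this reference run. The definition of $v_j$ gives $\sqrt{\nu_j}\,\tilde U_j=\nu_j(\tilde p(v_j)+\tilde q(v_j))-\nu_{j-1}\tilde p(v_{j-1})$. Using \eqref{eq:bregman} and $\nu_j\ge\nu_{j-1}\ge0$, we get
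\begin{align*}
\|\tilde U_j\|^2-\|\tilde W_j\|^2&=4\inner{\nu_j\tilde p(v_j)-\nu_{j-1}\tilde p(v_{j-1})}{\tilde q(v_j)}\\
&\ge4\nu_jD(v_j)-4\nu_{j-1}D(v_{j-1}).
\end{align*}
The maps $(X_{j-1},Y_{j-1})\mapsto(U_j,R_j)$ and $(W_j,R_j)\mapsto(X_j,Y_j)$ are orthogonal. Thus $\|\tilde X_j\|^2+\|\tilde Y_j\|^2+4\nu_jD(v_j)$ is nonincreasing in $j$. Since $\nu_0\le\rho^2\nu_S$, inequality \eqref{eq:routine} holds with $E$ equal to $4\nu_SD$ at the latest query point.

\medskip
\noindent\textit{Existence of the angles.} For $\nu_0\in[0,1-\theta]$, define angles backward by
\begin{equation}\label{eq:back}
\phi_S=\pi/2,\qquad\phi_{j-1}=\phi_j-\delta_j,\qquad\delta_j=\arcsin\sqrt{\nu_0+\theta\sin^2\phi_j}.
\end{equation}
They depend continuously on $\nu_0$. For $\nu_0=0$ they are all positive, because $\theta<1$. Suppose that some $\bar\nu\in(0,1-\theta]$ satisfies $\bar\nu\le\rho^2(\bar\nu+\theta)$, and that $\nu_0=\bar\nu$ gives $\phi_0\le0$. Then some $\nu_0\in(0,\bar\nu]$ gives $\phi_0=0$. This value solves \eqref{eq:angles}, since $\nu_0/(\nu_0+\theta)$ increases with $\nu_0$. It remains to exhibit $\bar\nu$ and $S$.

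\medskip
\noindent\textit{Part (c).} Take $S=3$ and $\bar\nu=(1-\theta)^2/4$, so that $\bar\nu/(\bar\nu+\theta)=a^2\le\rho^2$. With $y=1+\theta$, recursion \eqref{eq:back} gives $\sin\delta_3=y/2$ and $\sin\delta_2=y\sqrt{2-y}/2$. Hence
\[
\sin\phi_1=\cos(\delta_2+\delta_3)=\frac{\sqrt{2-y}}{4}\Big(\sqrt{y^4-4y^2+4y+8}-y^2\Big)\le\frac{\sqrt{2-y}}{2},
\]
because $(y^2+2)^2-(y^4-4y^2+4y+8)=4(2y+1)(y-1)\ge0$. If $\phi_1\le0$, then $\phi_0\le0$. Otherwise the display gives $(1-\theta)\sin^2\phi_1\le\bar\nu$. Then $\phi_1\le\delta_1$, and again $\phi_0\le0$.

\medskip
\noindent\textit{Part (d).} Let $k=\sqrt{\theta/(1-\rho^2)}$. If $k\ge1$, then $S=1$ and $\nu_0=1-\theta$ solve \eqref{eq:angles}. Otherwise take $\bar\nu=\rho^2k^2$, so that $\bar\nu+\theta=k^2<1$ and
\[
\sin\delta_j=k\sqrt{\rho^2\cos^2\phi_j+\sin^2\phi_j}.
\]
We count the backward steps until the angle is nonpositive. While $\phi_j\ge\pi/4$ we have $\delta_j\ge k/\sqrt2$, so at most $\lceil1.12/k\rceil$ steps bring the angle to $\pi/4$ or below. If $0<\phi_{j-1}<\phi_j\le\pi/4$, then
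\[
\tan\phi_j-\tan\phi_{j-1}=\frac{\sin\delta_j}{\cos\phi_j\cos\phi_{j-1}}\ge k\max\{\rho,\tan\phi_j\}.
\]
Let $N$ be the least integer with $(1-k)^N\le\rho$. At most $N$ further steps bring the tangent to $\rho$ or below, and at most $\lceil1/k\rceil$ more make the angle nonpositive.

The hypothesis gives $1-a^2\ge s(1-\rho^2)/(s+\rho)$. Since $\theta\ge(1-a^2)/4$, we have
\[
1/k\le2\sqrt{1+\rho/s}\le\sqrt{8/s}.
\]
If $\rho\ge s^2$, we use $\sqrt b\,\ln(1/b)\le2/e$ for $0<b\le1$ to get
\[
N-1\le\frac{\ln(1/\rho)}{k}\le4\ln(1/s)+2\sqrt{\rho/s}\,\ln(1/\rho)\le\frac{12}{e\sqrt s}.
\]
If $\rho<s^2$, then $1-k\le1-\sqrt\theta\le a$ and $a^2\le\rho/s\le\sqrt\rho$, so $N\le4$. In both cases the total number of steps is at most $(2.12\sqrt8+12/e)/\sqrt s+3\le14/\sqrt s$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:converge}]
Let $\tilde u_i^t=u_i^t-\alpha_i\cdot z^\star$ and $\tilde w_i^t=w_i^t-\beta_i\cdot z^\star$. By \eqref{eq:filter}, $\tilde u^t=\sum_kK_k\tilde w^{t-k}$ for $t\ge0$. Apply \eqref{eq:routine} with reference point $x_i^\star$, multiply by $c_i^2\rho^{-2t}$, and sum over $i$ and $0\le t\le N$. The terms $E_i^t$ telescope, and we obtain
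\[
\sum_{t=0}^N\rho^{-2t}\|\tilde w^t\|^2\le C\|z^\star\|^2+\sum_{t=0}^N\rho^{-2t}\|\tilde u^t\|^2\le C\|z^\star\|^2+\gamma\sum_{t=-L}^N\rho^{-2t}\|\tilde w^t\|^2 .
\]
The second inequality is \eqref{eq:contract} for $v^t=\rho^{-t}\tilde w^t$ on $-L\le t\le N$. The terms with $t<0$ contribute at most $C\|z^\star\|^2$. As $\gamma<1$, it follows that $\|\tilde w^t\|\le C\rho^t\|z^\star\|$. The error $x^t-x^\star$ is a fixed linear function of $\tilde w^{t-\bar\tau}$, which proves the claim.
\end{proof}

\section{Proofs in Section~\ref{sec:analysis}}\label{app:analysis}
We use the following standard fact twice.

\begin{lemma}\label{lem:alt}
Consider a family of continuous affine functions on a nonempty compact convex set. If at each point some member is negative, then some finite convex combination of members is negative everywhere.
\end{lemma}

\begin{proof}
By compactness, finitely many members suffice. Their joint image is a compact convex set disjoint from the nonnegative orthant. A strictly separating hyperplane gives the weights.
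\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cone}]
Scaling $z$ scales a pattern, and taking direct sums adds patterns. For the special patterns, take $\cH=\ell^2$ and $z_i=\zeta_i\sqrt{1-\rho^2}\,(1,\rho,\rho^2,\dots)$. Let $\cA_i^t$ and $\cB_i^t$ be spanned by the first $t$ and $t+1$ coordinate vectors.

It remains to prove closedness. Every pattern has a realization with $\|z\|^2=\rho^{-2\bar\tau}\operatorname{tr}A_1$. To obtain it, remove from each $z_i$ its projection onto $\cA_1^0$, multiply by $\rho^{-\bar\tau}$, and advance all time indices by $\bar\tau$. This preserves \eqref{eq:dist}, because $\cA_1^0\subseteq\cA_i^{\bar\tau}$ for all $i$.

Given a convergent sequence of patterns, choose such realizations and form their Hilbert space ultraproduct along a nonprincipal ultrafilter. The bounded sequence of points $z$ defines a point there. For each $i$ and $t$, the orthogonal projections onto $\cA_i^t$, and those onto $\cB_i^t$, define orthogonal projections there. Inclusions of ranges are identities of the form $\Pi'\Pi=\Pi$, so \eqref{eq:nest} persists. Norms in the ultraproduct are limits of norms, so \eqref{eq:dist} holds with the limiting matrices.
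\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
Take a realization of the pattern, and write $z=x+g$ with $x\in V\otimes\cH$ and $g\in V^\perp\otimes\cH$. We construct quadratics whose solution is $x$.

\medskip
\noindent\textit{Intermediate subspaces.} Fix $i$ and drop it from the notation. Let $p=\fp\cdot z$, $q=\fq\cdot z$ and $G=A-B\succeq0$. The hypothesis says that $G[\theta\fp+\fq]+4\theta B[\fp,\fq]\ge0$. Dividing by $4\theta$ and taking the infimum over $\theta>0$ gives
\[
\chi:=B[\fp,\fq]+\tfrac12\big(G[\fp,\fq]+\sqrt{G[\fp]G[\fq]}\big)\ge0 .
\]
Let $p_t,q_t$ be the projections of $p,q$ onto $\cB^t\ominus\cA^t$. By \eqref{eq:dist}, their inner products are given by $\rho^{2t}G$. Let $e_t$ be the unit vector that bisects the angle between them. If either vanishes or they point in opposite directions, let $e_t=0$. In every case,
\[
\inner{p}{e_t}\inner{q}{e_t}=\tfrac12\big(\inner{p_t}{q_t}+\|p_t\|\|q_t\|\big).
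\]
Set $\cI^t=\cB^t\cap e_t^\perp$. Then $\cA^t\subseteq\cI^t\subseteq\cB^t\subseteq\cI^{t+1}$. The components of $p$ and $q$ orthogonal to $\cI^t$ have inner product $\rho^{2t}\chi$, and they tend to zero as $t\to\infty$. Consequently, the components $p',q'$ of $p,q$ in the layer $\cI^{t+1}\ominus\cI^t$ satisfy
\[
\inner{p'}{q'}=(1-\rho^2)\rho^{2t}\chi\ge0 .
\]

\noindent\textit{The objective.} On each layer, define $Mv=p'\inner{p'}{v}/\inner{p'}{p'+q'}$, or $M=0$ if $p'=0$. Then $0\preceq M\preceq I$ and $M(p'+q')=p'$. Let $M=0$ on the orthogonal complement of the layers. If $b$ is the projection of $p$ onto $\cI^0$, then $M(p+q)=p-b$. Define
\[
f_i(v)=\tfrac12\inner{v}{(m_iI+r_iM)v}+\inner{b}{v}.
\]
This function satisfies Assumption~\ref{ass:f}. Since $r_ix_i=p+q$, we have $\nabla f_i(x_i)=m_ix_i+p=g_i$. Carrying out the construction for every $i$ gives $x^\star=x$.

\medskip
\noindent\textit{The lower bound.} Each $\cI_i^t$ contains $b$ and is invariant under the self-adjoint operator $M$. It is therefore closed under all operations of Newton agent $i$. By \eqref{eq:nest} and induction, the vectors of agent $i$ lie in $\cA_i^t$ at the start of round $t$ and in $\cI_i^t\subseteq\cB_i^t$ at its end. Thus every method satisfies
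\[
r_i^2\|x_i^t-x_i^\star\|^2\ge\rho^{2t}B_i[\fp_i+\fq_i].
\]
We check that the right side is positive for some $i$. If $B_i[\fp_i+\fq_i]=0$, then $p+q\in\cA_i^0$ by \eqref{eq:order}. Hence $M(p+q)=0$ and $p=b$. So $p$ and $q$, and with them $z_i=x_i+g_i$, lie in $\cB_i^0$. The $i$th coordinate vector then belongs to the common kernel of the pattern. This cannot happen for all $i$, because the pattern is nonzero. Therefore $\rho^\star\ge\rho$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:separate}]
By Lemma~\ref{lem:cone} and \eqref{eq:order}, the patterns with $\operatorname{tr}A_1=1$ form a nonempty compact convex set. Every nonzero pattern is a positive multiple of one of them. Define
\begin{align*}
F_{i,\theta}&=\theta^{-1}\big(A_i[\theta\fp_i+\fq_i]-B_i[\theta\fp_i-\fq_i]\big)\\
&=\theta\,(A_i-B_i)[\fp_i]+\theta^{-1}(A_i-B_i)[\fq_i]+2(A_i+B_i)[\fp_i,\fq_i].
\end{align*}
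This is linear in the pattern, and it is convex in $\theta$ because $A_i\succeq B_i$. By Proposition~\ref{prop:hard} and Lemma~\ref{lem:alt}, a finite convex combination of the $F_{i,\theta}$ is negative on the compact set. It stays negative when we add a small positive multiple of $\sum_iF_{i,1}$.

Let $\lambda_i>0$ be the total weight of agent $i$ in this combination, and let $\theta_i$ be the weighted mean of its parameters. Jensen's inequality gives $\sum_i\lambda_iF_{i,\theta_i}<0$ on all nonzero patterns. This is \eqref{eq:separate} with $c_i^2=\lambda_i/\theta_i$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:filter}]
By \eqref{eq:test}, the $\beta_j$ form a basis. The filters, padded with zero matrices, therefore form a nonempty convex set.

Call a sequence $(y^t)_{t\in\ZZ}$ in $\cH^n$ \emph{stationary} if $\|y^0\|=1$ and $\inner{y_i^t}{y_j^{t'}}$ depends only on $i$, $j$ and $t-t'$. The Gram kernels of such sequences, over all $\cH$, are exactly the normalized shift-invariant positive semidefinite kernels on $\cN\times\ZZ$. They form a convex set that is compact under pointwise convergence. The quantity
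\[
\Phi(K,y)=\Big\|\sum_k\rho^{-k}K_ky^{-k}\Big\|^2
\]
is convex in the filter $K$, and it is affine and continuous in the kernel.

\medskip
\noindent\textit{Each stationary sequence admits a filter with $\Phi<1$.} Put $\varepsilon_j^t=\rho^ty_j^t$. For $t\ge0$, let
\[
\cA_i^t=\overline{\operatorname{span}}\{\varepsilon_j^{t'}-\varepsilon_j^{t'-1}:\ j\in\cN,\ t'\le t-\tau_{ij}\},\qquad\cB_i^t=\cA_i^t+\operatorname{span}\{\varepsilon_i^t-\varepsilon_i^{t-1}\}.
\]
The triangle inequality for $\tau$ gives \eqref{eq:nest}. Define $z$ by $\beta_j\cdot z=\varepsilon_j^{-\bar\tau}$ for all $j$. Modulo $\cA_i^t$, the vector $\beta_j\cdot z$ equals $\varepsilon_j^{t'}$ for every $t'\le t-\tau_{ij}$, and in particular it equals $\varepsilon_j^{t-\bar\tau}$. Advancing all time indices by one multiplies all inner products by $\rho^2$. Hence \eqref{eq:dist} holds for some matrices $(A_i,B_i)$, which form a $\rho$-pattern.

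Modulo $\cB_i^0$, the vector $\beta_i\cdot z$ equals $\varepsilon_i^0$. Thus $\sum_iB_i[\beta_i]\le\|y^0\|^2=1$.

The constraints \eqref{eq:filter} act on each row of a filter separately. They prescribe the sums $\sum_k(K_k)_{ij}$ to be the coordinates of $\alpha_i$ in the basis $(\beta_j)$. As row $i$ varies, the vector $\sum_{k,j}(K_k)_{ij}\varepsilon_j^{-k}$ therefore ranges over a dense subset of $\alpha_i\cdot z+\cA_i^0$. It follows that
\[
\inf_K\Phi(K,y)=\sum_iA_i[\alpha_i].
\]
This is zero if the pattern is zero, and it is less than one by \eqref{eq:separate} otherwise.

\medskip
\noindent\textit{One filter serves all sequences.} Apply Lemma~\ref{lem:alt} to the functions $\Phi(K,\cdot)-1$, and average the resulting filters. By convexity and compactness, we obtain a filter $K$ and $\gamma<1$ with $\Phi(K,y)\le\gamma$ for all stationary $y$.

Finally, let $(v^t)$ be finitely supported with $\sum_t\|v^t\|^2=1$. Its translates $y_j^{t'}=(v_j^{t+t'})_{t\in\ZZ}$ form a stationary sequence in $\ell^2(\ZZ;\cH)^n$. For this sequence, $\Phi(K,y)$ is the left side of \eqref{eq:contract}.
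\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sym}]
The first and last claims follow from the descriptions of the independent sets in Section~\ref{sec:model}. For the second, the group also preserves $V$. It therefore acts on the cone of patterns and permutes the functions $F_{i,\theta}$ through the index $i$. Average the inequality $\sum_i\lambda_iF_{i,\theta_i}<0$ over the group and apply Jensen's inequality again. This gives \eqref{eq:separate} with $\theta_i$ constant on orbits. Then $T_\rho$ is a union of orbits with at most one element, so it is empty.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Fix $\rho\in(\rho^\star,1)$ and use the parameters and the filter from the proof of Theorem~\ref{thm:main}. Agents outside $T_\rho$ use routine (c), and agents in $T_\rho$ with $s_i=0$ use routine (a). Consider $i\in T_\rho$ with $s_i>0$. Since $\{i\}$ is independent, $Z_i$ is well defined.

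For $h\in\{m,\ell\}$, let $x$ attain $Z_i(h)$. Put $g_j=h_jx_j$ for $j\ne i$ and $g_i=-Z_i(h)$. The optimality condition for $x$ says that $g\in V^\perp$. Take $\zeta=x+g$ in \eqref{eq:test}. For $j\ne i$, one of $\fp_j\cdot\zeta$ and $\fq_j\cdot\zeta$ vanishes, so the $j$th term is nonnegative. The $i$th term must then be negative. It is a positive multiple of
\[
(1-a_i\omega)^2-\rho^2(\omega-a_i)^2,\qquad\text{where }\omega=(2g_i-m_i-\ell_i)/r_i .
\]
This quadratic in $\omega$ has leading coefficient $a_i^2-\rho^2>0$. Its roots are $(1\pm\rho a_i)/(a_i\pm\rho)$, which lie at distance $2\rho(1-a_i^2)/(a_i^2-\rho^2)$ from each other.

The two choices of $h$ give values of $\omega$ that lie between the roots and differ by $2s_i$. With $s=\min\{1,s_i\}$, we conclude that $s(a_i^2-\rho^2)\le\rho(1-a_i^2)$. This is the hypothesis of routine (d), which fits the budget $J_i$. Proposition~\ref{prop:converge} gives $\rho(J)\le\rho$, and we let $\rho\downarrow\rho^\star$.
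\end{proof}

\section{Proofs in Section~\ref{sec:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:set}]
Extend $T$ to a maximal independent set $T'$. Then $V=\{(y,Fy):y\in\RR^{T'}\}$ for a matrix $F$, and \eqref{eq:problem} becomes
\[
\min_y\ \sum_{i\in T'}f_i(y_i)+\sum_{j\notin T'}f_j((Fy)_j).
\]
The first sum is separable and $1$-strongly convex. The second is convex with a $2\|F\|^2$-Lipschitz gradient. The proximal gradient method with stepsize $\eta=1/(1+2\|F\|^2)$ thus contracts by $1/(1+\eta)$. Newton agents can perform one iteration in $2\bar\tau$ rounds. Hence $\rho^\star\le\rho_0:=(1+\eta)^{-1/(2\bar\tau)}$.

Now let $i\in T$ with $J_i<\infty$, and put $f_j=\|\cdot\|^2/2$ for all $j\ne i$. The operations of these other agents produce only multiples of vectors they already hold. With $Z=Z_i(m)$, the block $x_i^\star$ minimizes $f_i+Z\|\cdot\|^2/2$.

Let $\kappa'=(\kappa+Z)/(1+Z)$ and $\varrho=(\sqrt{\kappa'}-1)/(\sqrt{\kappa'}+1)$. Nesterov \cite[Section~2.1.4]{nesterov} gives a $(1+Z)$-strongly convex quadratic on $\ell^2$ with a $(\kappa+Z)$-Lipschitz gradient and minimizer $(\varrho^k)_{k\ge1}$. At a vector supported on the first $k$ coordinates, its gradient is supported on the first $k+1$. Let $f_i$ be this quadratic minus $Z\|\cdot\|^2/2$.

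After round $t$, all vectors in the system are supported on the first $J_i(t+1)$ coordinates. Therefore $\|x_i^t-x_i^\star\|\ge\varrho^{J_i(t+1)}\|x_i^\star\|$, and
\[
\rhoq(J)\ge\varrho^{J_i}\ge1-2J_i\sqrt{(1+Z)/\kappa}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $\kappa=657/74<9$. With stepsize $(m_i\ell_i)^{-1/2}$, the reflected proximal map of $f_i$ contracts by $(\sqrt\kappa-1)/(\sqrt\kappa+1)<1/2$ \cite{gb}. Reflection in the consensus subspace is an isometry. Peaceman--Rachford splitting composes these two maps and takes one round per iteration, so $\rho^\star<1/2$.

\medskip
\noindent\textit{A chain function.} In $\cH=\ell^2$, group the coordinates into consecutive pairs, numbered $k=0,1,\dots$. Define $p,q,d\in\ell^2$ by their $k$th pairs
\[
p:\ 2^{-k}(-4,1),\qquad q:\ 2^{-k}(16,10),\qquad d:\ 2^{-k}(-6,-2).
\]
Let $v^j=(p_1,\dots,p_{j-1},d_j,0,\dots)$ for $j\ge1$, and let $\mathcal C$ be the closed convex hull of these points. Since $v^j\to p$, we have $p\in\mathcal C$. For every $j$,
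\begin{equation}\label{eq:chain}
\inner{q}{v^{j+1}-v^j}=q_j(p_j-d_j)+q_{j+1}d_{j+1}=d_j(d_j-p_j)=:\Delta_j>0 .
\end{equation}
Indeed, both expressions equal $12$ for $j=1$ and $6$ for $j=2$, and they are divided by $4$ when $j$ increases by $2$. Define
\[
\varphi(x)=\max_{v\in\mathcal C}\big\{\inner{v}{x-q}-\|v\|^2/2\big\}.
\]
This function is convex. Its gradient is the projection of $x-q$ onto $\mathcal C$, which is $1$-Lipschitz in $x$.

We claim that if $x$ is supported on the first $j-1$ coordinates, then $\nabla\varphi(x)$ is supported on the first $j$. Let $y$ be the projection of $x-q$ onto the convex hull of $v^1,\dots,v^j$. Then $y_j=\omega d_j$ for some $\omega\in[0,1]$. For $l>j$, the vector $v^l-v^j$ vanishes on the first $j-1$ coordinates, so \eqref{eq:chain} gives
\[
\inner{x-q-y}{v^l-v^j}=-(\Delta_j+\dots+\Delta_{l-1})+\omega\Delta_j\le0 .
\]
By the choice of $y$, we have $\inner{x-q-y}{v^l-y}\le0$ for $l\le j$. The display extends this inequality to all $l$. Thus $y$ is the projection onto $\mathcal C$, which proves the claim.

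\medskip
\noindent\textit{The instance.} Let $\bar x=p+q$, whose $k$th pair is $2^{-k}(12,11)$. Then $\nabla\varphi(\bar x)=p$. Let $O$ reflect each pair of coordinates in the line through $(12,11)$. Since $\inner{(-4,1)}{(12,11)}=-37$ and $\|(12,11)\|^2=265$, we have
\[
O\bar x=\bar x,\qquad p+Op=-\tfrac{74}{265}\,\bar x .
\]
Choose ten agents with budget at most two. Give five of them the objective $37\|x\|^2+583\varphi(x)$, and give the other five $37\|x\|^2+583\varphi(Ox)$. Give the eleventh agent $37\|x\|^2$. All these objectives satisfy Assumption~\ref{ass:f}. Their gradients at $\bar x$ sum to
\[
\Big(11\cdot74-5\cdot583\cdot\tfrac{74}{265}\Big)\bar x=0,
\]
so $x_i^\star=\bar x$ for all $i$.

Suppose that at the start of a round all vectors are supported on the first $k$ pairs. The eleventh agent cannot enlarge this support. By the claim, two gradient evaluations enlarge it by at most one pair. This also holds for the reflected objectives, because $O$ preserves each pair. Hence after round $t$ all vectors are supported on the first $t+1$ pairs, and
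\[
\|x_i^t-x_i^\star\|\ge2^{-(t+1)}\|\bar x\| .
\]
Therefore $\rho(J)\ge1/2$.
\end{proof}

\end{document}
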